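# A short convergence proof for two three-term conjugate gradient methods with the standard Wolfe line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Feng and Zou proved that their three-term conjugate gradient methods TTRMIL and TTMRMIL satisfy $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe line search, provided that the initial level set is bounded and the gradient is Lipschitz continuous near it. In this paper we give a shorter, direct proof for both methods at once. It rests on one inequality, which shows that two consecutive step-lengths cannot both be small. The proof uses neither the Zoutendijk condition nor a uniform bound on the search directions. It only requires that the objective function be bounded below and that its gradient be Lipschitz continuous on the level set. Under these assumptions the same inequality gives an $O(\varepsilon^{-2})$ iteration bound. It also gives R-linear convergence when the function is twice continuously differentiable and the iterates converge to a stationary point with positive definite Hessian.

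**Keywords** Unconstrained optimization · Three-term conjugate gradient method · Wolfe line search · Global convergence · Convergence rate

**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

Let $f:R^n\to R$ be a continuously differentiable function with gradient $g$, and consider the problem

$$\min f(x),\quad x\in R^n .$$

Starting from a point $x_0$, a line search method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge 0, \tag{1.1}$$

with a search direction $d_k$ and a step-length $\alpha_k>0$. We write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ is the Euclidean norm.

Conjugate gradient methods take $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Polak–Ribière–Polyak (PRP) method [1,2] uses $\beta_k=g_k^Ty_{k-1}/\|g_{k-1}\|^2$. Rivaie et al. [3,4] changed the denominator and introduced the parameters

$$\beta_k^{RMIL}=\frac{g_k^Ty_{k-1}}{\|d_{k-1}\|^2},\qquad \beta_k^{MRMIL}=\frac{g_k^T(y_{k-1}-d_{k-1})}{\|d_{k-1}\|^2}. \tag{1.2}$$

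With an inexact line search, a two-term direction need not be a descent direction. Zhang et al. [5] removed this difficulty for the PRP method by adding a multiple of $y_{k-1}$, and Narushima et al. [6] developed a general family of such three-term methods. Liu, Feng and Zou [7] applied the construction of [5] to the parameters (1.2) and obtained the TTRMIL and TTMRMIL methods. Further three-term RMIL methods can be found in [8].

The main theorem of [7] (Theorem 3.1 there) states that both methods satisfy $\liminf_{k\to\infty}\|g_k\|=0$ under the standard Wolfe line search, if the initial level set is bounded and $g$ is Lipschitz continuous on a neighborhood of it. Its proof, the only one known to us, first derives the Zoutendijk condition [9,10] from a lower bound on $\alpha_k$. It then supposes that the gradients stay away from zero. For each method in turn, it bounds $\|d_k\|$ uniformly in terms of the size of the level set and upper and lower bounds on $\|g_k\|$, and this contradicts the Zoutendijk condition.

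In this paper we show that these steps can be replaced by the single inequality

$$1-\sigma\le 4L\alpha_k(1+L\alpha_{k-1})^2,\qquad k\ge1, \tag{1.3}$$

where $L$ is the Lipschitz constant and $\sigma<1$ is the curvature parameter of the line search. By (1.3), $\alpha_k$ does not tend to zero. The decrease of $f$ forces $\alpha_k\|g_k\|^2\to0$, and the theorem follows. The level set need not be bounded, as long as $f$ is bounded below.

The ingredients of the argument are familiar. The descent property is from [5,7], and our use of the curvature condition is the classical one [9,10]. The idea that a short step keeps the next direction under control underlies Property (∗) of Gilbert and Nocedal [11]. Bounding an RMIL-type direction through the Lipschitz condition is also known for monotone equations, where backtracking bounds the step-lengths from above; see, e.g., Fang [12]. Arguing from the smallness of $\alpha_k\|g_k\|^2$ is standard for gradient methods [13]. What we add is the relation (1.3) between consecutive Wolfe steps, which makes an upper bound on $\alpha_k$ or on $\|d_k\|/\|g_k\|$ unnecessary. In particular, it yields an iteration bound without the restarts that are used, for example in [14], to enforce a bound on that ratio.

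Section 2 recalls the two methods and their descent property. Section 3 contains the proof of global convergence, and Sect. 4 derives the convergence rates. Since the methods are unchanged, we refer to [7] for numerical experiments.

## 2 Algorithm

The two methods of [7] can be written together as

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}+\theta_ky_{k-1},\quad k\ge1, \tag{2.1}$$

with

$$\beta_k=\frac{g_k^T(y_{k-1}-\nu d_{k-1})}{\|d_{k-1}\|^2},\qquad \theta_k=-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}, \tag{2.2}$$

where $\nu=0$ gives TTRMIL and $\nu=1$ gives TTMRMIL. When (2.1) is multiplied by $g_k^T$, the two terms containing $g_k^Ty_{k-1}$ cancel and leave $g_k^Td_k=-\|g_k\|^2-\nu(g_k^Td_{k-1})^2/\|d_{k-1}\|^2$. Together with $d_0=-g_0$, this gives

$$g_k^Td_k\le-\|g_k\|^2,\qquad k\ge0. \tag{2.3}$$

The step-length is any $\alpha_k>0$ that satisfies the standard Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\rho\alpha_kg_k^Td_k, \tag{2.4}$$

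$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.5}$$

**Algorithm 2.1** ([7])

*Step 0:* Choose $x_0\in R^n$, $\nu\in\{0,1\}$, $0<\rho<\sigma<1$ and $\varepsilon\ge0$. Let $k:=0$.

*Step 1:* Terminate if $\|g_k\|\le\varepsilon$.

*Step 2:* Form $d_k$ from (2.1) and (2.2).

*Step 3:* Find $\alpha_k>0$ satisfying (2.4) and (2.5), and obtain $x_{k+1}$ from (1.1).

*Step 4:* Increase $k$ by one and return to Step 1.

**Remark 2.1** By (2.3), $d_k\ne0$ whenever $g_k\ne0$, so no denominator in (2.2) vanishes. A Wolfe step exists along every descent direction of a continuously differentiable function that is bounded below [15, Lemma 3.1]. Hence the algorithm is well defined for such functions.

## 3 Convergence analysis

Let $\Omega=\{x\in R^n\mid f(x)\le f(x_0)\}$. We work under two assumptions.

**Assumption 3.1** The function $f$ is bounded below, i.e., $f_{\rm low}=\inf_{x\in\Omega}f(x)>-\infty$.

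**Assumption 3.2** There is a constant $L>0$ such that

$$\|g(x)-g(z)\|\le L\|x-z\|,\qquad\forall x,z\in\Omega. \tag{3.1}$$

Both follow from the hypotheses of [7], since a bounded level set of a continuous function is compact. As in [7], we study the infinite sequence obtained with $\varepsilon=0$ and suppose that $g_k\neq0$ for all $k$, since otherwise a stationary point has been found.

By (2.3) and (2.4),

$$f(x_k)-f(x_{k+1})\ge\rho\alpha_k\|g_k\|^2. \tag{3.2}$$

Thus $\{f(x_k)\}$ decreases and all iterates lie in $\Omega$. The next lemma links two consecutive step-lengths.

**Lemma 3.1** *Suppose that Assumption 3.2 holds, and put $q_k=\|y_k\|/\|d_k\|$. Then both methods satisfy*

$$1-\sigma\le4q_k(1+q_{k-1})^2\le4L\alpha_k(1+L\alpha_{k-1})^2,\qquad k\ge1. \tag{3.3}$$

*Proof* Applying the Cauchy–Schwarz inequality in (2.2), we get

$$\|d_k\|\le\|g_k\|+|\beta_k|\,\|d_{k-1}\|+|\theta_k|\,\|y_{k-1}\|\le2(1+q_{k-1})\|g_k\|.$$

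Hence

$$(1-\sigma)\|g_k\|^2\le(\sigma-1)g_k^Td_k\le y_k^Td_k\le q_k\|d_k\|^2\le4q_k(1+q_{k-1})^2\|g_k\|^2,$$

where the first inequality is (2.3), the second is (2.5), and the third is the Cauchy–Schwarz inequality. Division by $\|g_k\|^2$ gives the first inequality in (3.3). The second holds because (1.1) and (3.1) give $q_j\le L\alpha_j$ for all $j\geq 0$. □

**Theorem 3.1** *Suppose that Assumptions 3.1 and 3.2 hold. Then the TTRMIL and TTMRMIL methods satisfy*

$$\liminf_{k\to\infty}\|g_k\|=0. \tag{3.4}$$

*Proof* The sequence $\{f(x_k)\}$ is decreasing and bounded below, so (3.2) gives $\alpha_k\|g_k\|^2\to0$. By (3.3), $\alpha_k$ does not tend to zero. Along a subsequence on which $\alpha_k$ is bounded away from zero, we therefore have $\|g_k\|\to0$. □

This completes the proof of the main theorem of [7]. The rest of the paper draws further consequences from (3.3).

**Remark 3.1** If $\Omega$ is bounded, then (3.4) holds even without Assumption 3.2. Indeed, the first inequality in (3.3) was proved without (3.1). Since $g$ is bounded and uniformly continuous on the compact set $\Omega$, for each $\eta>0$ there is a constant $K$ such that

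$$\|g(x)-g(z)\|\le\eta+K\|x-z\|,\qquad \forall x,z\in\Omega.$$

Suppose that $\|g_k\|\ge r>0$ for all $k$. Then $\alpha_k\to0$ by (3.2), and $\|d_k\|\ge r$ by (2.3), so that $q_k\le\eta/r+K\alpha_k$. As $\eta$ is arbitrary, $q_k\to0$, which contradicts the first inequality in (3.3).

## 4 Convergence rate

We now use (3.3) quantitatively. Let

$$\kappa=\frac{\rho(1-\sigma)}{6L}.$$

**Lemma 4.1** *Suppose that Assumption 3.2 holds. Then both methods satisfy*

$$f(x_k)-f(x_{k+2})\ge\kappa\min\{\|g_k\|^2,\|g_{k+1}\|^2\},\qquad k\ge0. \tag{4.1}$$

*Proof* If $L\alpha_k$ and $L\alpha_{k+1}$ were both at most $(1-\sigma)/6$, then (3.3) with index $k+1$ would give

$$1-\sigma\le4\cdot\frac{1-\sigma}{6}\Big(\frac76\Big)^2=\frac{49}{54}(1-\sigma),$$

which is false. So $\rho\max\{\alpha_k,\alpha_{k+1}\}>\kappa$, and (4.1) follows by adding (3.2) for the indices $k$ and $k+1$. □

**Theorem 4.1** *Suppose that Assumptions 3.1 and 3.2 hold. Then, for both methods and every integer $N\ge1$,*

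$$\min_{0\le k<2N}\|g_k\|^2\le\frac{f(x_0)-f_{\rm low}}{\kappa N}. \tag{4.2}$$

*For $\varepsilon>0$, Algorithm 2.1 stops after at most $1+2(f(x_0)-f_{\rm low})/(\kappa\varepsilon^2)$ iterations.*

*Proof* Summing (4.1) over $k=0,2,\dots,2N-2$ gives (4.2), and only the first $2N$ iterations are used. If the algorithm performs $2N$ or $2N+1$ iterations with $N\geq1$, then $\|g_k\|>\varepsilon$ for all $k<2N$. Hence $N<(f(x_0)-f_{\rm low})/(\kappa\varepsilon^2)$, which gives the second assertion. □

For the linear rate we add the local assumption made in [7].

**Assumption 4.1** The function $f$ is twice continuously differentiable, and $x_k\to x^*$, where $g(x^*)=0$ and $\nabla^2f(x^*)$ is positive definite.

Under this assumption there are a constant $m>0$ and a ball $U$ centered at $x^*$ such that $p^T\nabla^2f(x)p\ge m\|p\|^2$ for all $x\in U$ and $p\in R^n$. By Taylor's theorem,

$$f(z)\ge f(x)+g(x)^T(z-x)+\frac m2\|z-x\|^2,\qquad\forall x,z\in U.$$

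The right-hand side is at least $f(x)-\|g(x)\|^2/(2m)$. Taking first $x=x^*$ and then $z=x^*$, we obtain

$$\frac m2\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2m},\qquad\forall x\in U. \tag{4.3}$$

**Theorem 4.2** *Suppose that Assumptions 3.1, 3.2 and 4.1 hold, and let $\delta=(1+2m\kappa)^{-1/4}\in(0,1)$. Then, for either method, there is a constant $a>0$ such that*

$$\|x_k-x^*\|\le a\delta^k,\qquad k\ge0. \tag{4.4}$$

*Proof* Put $e_k=f(x_k)-f(x^*)$. For all large $k$ we have $x_k\in U$, and so

$$e_k-e_{k+2}\ge2m\kappa\min\{e_k,e_{k+1}\}\ge2m\kappa\,e_{k+2},$$

where the first inequality comes from (4.1) and (4.3), and the second holds because $\{e_k\}$ decreases. Thus $e_{k+2}\le\delta^4e_k$ for all large $k$, and the sequence $\{e_k/\delta^{2k}\}$ is bounded above. The left inequality in (4.3) now gives (4.4) for all large $k$. Enlarging $a$ covers the remaining indices. □

**Remark 4.1** Linear convergence is also stated in [7, Theorem 4.1]. The contraction factor obtained there has the form $1-2t_km^2/M$, where $M$ is a constant and $t_k$ is bounded by a constant multiple of $\|g_{k-1}\|^2$. This factor tends to $1$, so that argument as printed does not give a $\delta$ independent of $k$. Theorem 4.2 shows that the statement is nevertheless correct.
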